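# Proximal Equilibrium Is the Only Meaningful and Tractable Euclidean First-Order Φ-Equilibrium in Non-Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Daskalakis asked which solution concepts for non-concave games are meaningful, universal and tractable. Several tractable Φ-equilibria have since been found, with no principle for choosing among them. We show that, under symmetry assumptions, the question has exactly one first-order answer.

We consider smooth unconstrained games whose gradients do not point outward on a bounding sphere. A family of local deviations is *Euclidean* if it is closed under reversing direction and, up to polynomial factors, is bounded, Lipschitz and invariant under isometric embeddings. It is *meaningful* if, in one-player games, its approximate equilibria have an approximate stationary point in their support. It is *tractable* if an approximate equilibrium can be found with polynomially many queries. We prove that a Euclidean family is meaningful and tractable if and only if it is polynomially equivalent to the family of proximal deviations. For a meaningful Euclidean family, either gradient descent reaches an approximate equilibrium in polynomially many rounds, or every algorithm needs $2^{\Omega(d^{1/8})}$ queries at inverse-polynomial accuracy in infinitely many dimensions $d$.

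The proof has two parts. First, every meaningful Euclidean family implies stability against all smooth gradient deviations, with only polynomial loss. Second, stability against these deviations and one fixed linear rotation already requires exponentially many queries, even in two-player concave games.

## 1 Introduction

When utilities are not concave, Nash equilibria need not exist, and their first-order relaxations are hard to compute [DSZ21]. Daskalakis [Das22] therefore asked for solution concepts that are meaningful, universal and tractable.

Cai, Daskalakis, Luo, Wei and Zheng [CDL+24] approached this through Φ-equilibria [GJ03]. These are distributions over strategy profiles at which no player gains by applying a map in Φ to their own strategy. They showed that several families of local deviations are tractable in the first-order regime, including translations, interpolations and proximal operators. In concave games, linear and low-degree polynomial deviations are also known to be tractable [DFF+25, ZAT+25, ADF+26a], while the family of all deviations is not [ADF+26b].

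These results treat one family at a time, and they say little about which families are meaningful. A basic test is the one-player case, where a first-order concept should recover first-order stationarity. Natural families fail this test. For the utility $x^2/2$, the uniform distribution on $\{\pm 1/2\}$ is stable to first order against every translation and every interpolation toward a fixed point. Yet neither point is close to stationary.

Proximal deviations pass the test, because the player may follow the gradient of their own utility. They were, however, found by analyzing one particular algorithm, gradient descent. This leads to our question.

**Question:** *Is proximal equilibrium an artifact of gradient descent, or is it forced by the requirements on a solution concept?*

| Family of deviations | Euclidean | Meaningful | Tractable |
|---|---|---|---|
| Translations | ✓ | ✗ | ✓ |
| Polynomials of fixed degree | ✓ | ✗ | ✓ |
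| **Proximal** | ✓ | ✓ | ✓ |
| Proximal and affine | ✓ | ✓ | ✗ |
| All Lipschitz deviations | ✓ | ✓ | ✗ |
| Proximal with a position-dependent step | ✗ | ✓ | ✓ |

*Table 1: First-order solution concepts. The terms are defined in Section 2 and the entries are justified in Section 3.*

### 1.1 Contributions

We study deviations $x\mapsto x+\delta v(x)$ to first order in $\delta$. The games are smooth and unconstrained, and their gradients keep play inside a ball. A *Euclidean* family consists of Lipschitz fields $v$ and contains $-v$ along with $v$. Up to polynomial factors, it does not depend on the origin, on the orthonormal basis, or on unused coordinates. No other structure is assumed.

> **Contribution 1:** A Euclidean family is meaningful and has polynomial query complexity if and only if it is polynomially equivalent to the proximal family (Theorem 1).

Universality is automatic in this setting. So the theorem answers Daskalakis' question within the class of Euclidean first-order Φ-equilibria. It also shows that gradient descent is complete for the meaningful members of this class. If a centralized algorithm with unlimited computation finds such equilibria with polynomially many queries, then so do players who independently run gradient descent.

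The theorem follows from two results that bound a family from opposite sides.

> **Contribution 2:** For every meaningful Euclidean family, every approximate equilibrium of every game is an approximate proximal equilibrium, with polynomial loss in accuracy (Theorem 2).

The hypothesis concerns one point in the support of a one-player equilibrium. The conclusion covers all smooth gradient deviations in games with any number of players.

> **Contribution 3:** Finding a distribution that is stable, to inverse-polynomial accuracy, against proximal deviations and one fixed linear rotation requires $2^{\Omega(d^{1/8})}$ queries, for infinitely many $d$. This holds in two-player concave games, for randomized algorithms, and with no bound on the support of the output (Theorem 3).

The exponential query lower bound of [ADF+26b] concerns full correlated equilibrium with a prescribed support bound. Related work and the sources of our tools are discussed in Appendix A.

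## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(R)$ for the closed ball of radius $R$ about the origin, and $\Pi_S$ for projection onto a closed convex set $S$. Throughout, $R\ge1$ and $\varepsilon\in(0,1]$.

**Games.** Each of $n$ players chooses $x_i\in\mathbb R^d$ and has a utility $u_i$, which need not be concave. Let $g_i(x)=\nabla_{x_i}u_i(x)$. A query at a profile $x$ returns all $u_i(x)$ and $g_i(x)$.

**Assumption 1 (Games of radius $R$).** Each $g_i$ is 1-Lipschitz in the profile. On $B(R)^n$ we have $\|g_i(x)\|\le1$, and $\langle g_i(x),x_i\rangle\le0$ whenever $\|x_i\|=R$.

The last condition holds, for example, under sufficient weight decay. All distributions over profiles are supported in $B(R)^n$.

**First-order Φ-equilibria.** A *family* is a sequence $V=(V_d)_{d\ge1}$ of nonempty sets of continuous vector fields on $\mathbb R^d$. A *law of radius $R$* is a distribution $\pi$ of pairs $(x,g)\in B(R)\times B(1)$. Its gap is
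$$\mathrm{Gap}_V(\pi)=\sup_{v\in V_d}\mathbb E_\pi\langle g,v(x)\rangle .$$
A distribution $\sigma$ over profiles is an *$\varepsilon$-$V$-equilibrium* if, for every $i$, the law of $(x_i,g_i(x))$ under $\sigma$ has gap at most $\varepsilon$. It is *exact* if all these gaps are at most zero.

This is the first-order regime of [CDL+24]. By smoothness, the expected gain from the deviation $x_i\mapsto x_i+\delta v(x_i)$ equals $\delta\,\mathbb E\langle g_i,v(x_i)\rangle$ up to an error of $\frac{\delta^2}{2}\mathbb E\|v(x_i)\|^2$.

An *isometric embedding* $\iota:\mathbb R^d\to\mathbb R^D$ is a map $x\mapsto Ux+b$ with $U^\top U=I$. The case $D=d$ is included. We write $\iota\pi$ for the law of $(Ux+b,Ug)$.

**Definition 1 (Euclidean family).** A family $V$ is *Euclidean* if, for some constant $c$ and $\kappa(d,R)=(2dR)^c$, the following hold.

- **(E1) Regularity.** On $B(R)$, every $v\in V_d$ is bounded by $\kappa(d,R)$ and is $\kappa(d,R)$-Lipschitz.
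- **(E2) Reversibility.** $V_d=-V_d$.
- **(E3) Invariance.** If $\iota:\mathbb R^d\to\mathbb R^D$ is an isometric embedding and both $\pi$ and $\iota\pi$ have radius $R$, then $\mathrm{Gap}_V(\pi)$ and $\mathrm{Gap}_V(\iota\pi)$ are within a factor $\kappa(D,R)$ of each other.

Examples include the constant fields of norm at most 1, the polynomial fields of a fixed degree bounded by 1 on $B(1)$, and all 1-Lipschitz fields bounded by 1. The neurons $a\tanh(\langle w,x\rangle+b)$ with $\|a\|,\|w\|\le1$ give another example. A union of two Euclidean families is Euclidean.

**Definition 2 (Meaningful and tractable).**

- $V$ is *meaningful* if there is a constant $c$ such that every $(\varepsilon/2dR)^c$-$V$-equilibrium of a one-player game has a point with $\|\nabla u\|\le\varepsilon$ in its support.
- $V$ is *tractable* if a randomized algorithm, given any two-player game, makes $\mathrm{poly}(d,R,1/\varepsilon)$ queries and outputs an $\varepsilon$-$V$-equilibrium with probability at least $1/2$. Its running time and output size are unrestricted.

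**Definition 3 (Equivalence).** $V$ *refines* $V'$ if there is a constant $c$ such that, for all $d,R,\varepsilon$ and all laws $\pi$ of radius $R$,
$$\mathrm{Gap}_V(\pi)\le(\varepsilon/2dR)^c\implies \mathrm{Gap}_{V'}(\pi)\le\varepsilon .$$
Two families are *equivalent* if each refines the other.

**The proximal family.** Let
$$V^{\rm prox}_d=\{\nabla h:\ \|\nabla h\|\le1\text{ and }\nabla h\text{ is 1-Lipschitz on }\mathbb R^d\}.$$
This family is Euclidean. For $\delta\le1/3$, the map $x\mapsto x+\delta\nabla h(x)$ is the proximal operator of the $\frac12$-smooth function $(\frac12\|\cdot\|^2+\delta h)^*-\frac12\|\cdot\|^2$. Conversely, if $f$ is convex or $\frac12$-smooth, then $x-\mathrm{prox}_f(x)$ is the 1-Lipschitz gradient of the Moreau envelope of $f$. See [SFJ26] for this correspondence. We call $V^{\rm prox}$-equilibria *proximal equilibria*.

**Fact 1.** If $\nabla H$ is bounded by $M$ and $M$-Lipschitz on $B(R+1)$, then on $B(R)$ it equals $O(RM)$ times a member of $V^{\rm prox}$.

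To see this, multiply $H-H(0)$ by a smooth radial cutoff. The next lemma collects the easy facts. Its last part is a version of the known guarantee for gradient descent [CDL+24, Ahu24, SFJ26].

**Lemma 1.**

1. For every family $V$, every game has an exact $V$-equilibrium.
2. $V^{\rm prox}$ is meaningful.
3. If each player runs $x_i^{t+1}=\Pi_{B(R)}(x_i^t+\lambda g_i(x^t))$ with $\lambda=T^{-1/2}$, then the uniform distribution on $x^1,\dots,x^T$ is a $(3R/\sqrt T)$-proximal equilibrium.

*Proof.* (1) By Brouwer's theorem, the update in (3) has a fixed point. At that point each $g_i$ is zero or an outward normal of $B(R)$. Assumption 1 forces $g_i=0$.

(2) Fact 1 with $H=u$ bounds $\mathbb E\|\nabla u\|^2$ by $O(R)$ times the proximal gap.

(3) Fix a player and drop the index. Suppose $\|x^t\|=R-a$. Moving $x^t$ radially to the sphere and using Assumption 1 gives $\langle g^t,x^t\rangle\le a(R-a)$. Hence $\|x^t+\lambda g^t\|^2\le R^2+\lambda^2$, so the projection moves the point by at most $\lambda^2/2$. For $\nabla h\in V^{\rm prox}$, smoothness then gives
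$$h(x^{t+1})-h(x^t)\ge\lambda\langle g^t,\nabla h(x^t)\rangle-\lambda^2 .$$
Summing over $t$ bounds the gap by $2R/(\lambda T)+\lambda$. ∎

## 3 Uniqueness of Proximal Equilibrium

**Theorem 1 (Uniqueness).** *A Euclidean family is meaningful and tractable if and only if it is equivalent to $V^{\rm prox}$. More precisely, let $V$ be Euclidean and meaningful.*

1. *If every field in $V$ is a gradient, then $V$ is equivalent to $V^{\rm prox}$. In every game satisfying Assumption 1, gradient descent reaches an $\varepsilon$-$V$-equilibrium in $\mathrm{poly}(d,R,1/\varepsilon)$ rounds.*
2. *Otherwise there is a constant $C$ such that, for infinitely many $d$, finding a $d^{-C}$-$V$-equilibrium with probability at least $1/2$ requires $2^{\Omega(d^{1/8})}$ queries. This holds even in two-player concave games of radius 1.*

The proof is completed in Section 5.3. We first give two consequences.

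**Corollary 1 (Maximality).** *If a Euclidean family $V'$ contains a field that is not a gradient, then $V^{\rm prox}\cup V'$ is not tractable.*

*Proof.* The union is Euclidean and meaningful, so part 2 of Theorem 1 applies. ∎

**Corollary 2 (Units cannot be ignored).** *Let $V$ be Euclidean, meaningful and tractable. Then exact $V$-equilibria are not always preserved when one player rescales one parameter by a factor of 2.*

*Proof.* Let $d=2$ and $J(x_1,x_2)=(-x_2,x_1)$. Take $u_2=0$, and let $u_1(x,y)$ be $c\langle x,Jy\rangle$ times a smooth cutoff that equals 1 on $B(2)^2$ and has compact support. For small $c>0$ and large $R$, Assumption 1 holds before and after rescaling.

Let $x=y$ be uniform on the unit circle. Then $g_1=cJx$, so every gradient field has zero gain. By Theorem 1, this is an exact $V$-equilibrium.

In the coordinates $x'=(2x_1,x_2)$, the gradient becomes $c(-x_2/2,x_1)$. The potential $x_1'x_2'$ now has gain $c\,\mathbb E[2x_1^2-x_2^2/2]=3c/4$. Since $V$ refines $V^{\rm prox}$, its gap is positive too. ∎

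**Remark 1 (The role of each requirement).** None of the three columns of Table 1 can be dropped.

*Without tractability.* Every family containing $V^{\rm prox}$ is meaningful. The two enlargements in Table 1 are intractable by Corollary 1.

*Without meaningfulness.* Polynomial fields of fixed degree are tractable, by the template of [GGM08]. Each player runs Hedge on a net of the fields, whose size has polynomial logarithm. Given the averaged field $v$, the player picks a fixed point of $x\mapsto\Pi_{B(R)}(x+v(x))$. There $\langle g,v(x)\rangle\le0$ by Assumption 1, so the gap on the net is at most Hedge's average regret. For degree at least 1 these families contain rotations, so by Theorem 1 they are not meaningful.

*Without invariance.* Let $a(x)=1/(2+2\|x\|^2)$, and consider the fields $a\nabla h$ with $\nabla h\in V^{\rm prox}$. They satisfy (E1) and (E2). The proof of Lemma 1, with $a(x_i)g_i$ in place of $g_i$, shows that they are meaningful and tractable. They are not equivalent to $V^{\rm prox}$, because some of them have nonzero circulation around a loop.

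## 4 Meaningful Families Refine Proximal Equilibrium

**Theorem 2 (Rigidity).** *A Euclidean family is meaningful if and only if it refines $V^{\rm prox}$.*

The "if" direction follows from Lemma 1. We prove the converse.

**High-level ideas.** Suppose a law has a tiny $V$-gap, although some $\nabla h$ has a noticeable gain. Perturbing $x$ along $g$ and against $g$ gives two distributions $P$ and $Q$ that $h$ can tell apart.

We append two extra coordinates and show that the outward push of a field of $V$ in those coordinates cannot tell $P$ from $Q$. This step uses the fact that the curl is a combination of infinitesimal isometries.

Taking many independent copies makes the two distributions almost disjoint, while $V$ still cannot distinguish them. We then build a utility that pushes the extra coordinates outward over one distribution and inward over the other. The two pushes cancel against every field of $V$, but no point in the support is stationary.

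**Notation.** Fix a law $\pi$ of radius $R$ in $\mathbb R^d$, an accuracy $\varepsilon$, and $\alpha\in(0,1/2]$. Put $N=2dR/\varepsilon$. Constants in $O(1)$ depend only on $V$.

Let $\xi\in\mathbb R^d$ have independent coordinates, each drawn from a fixed smooth density supported in $[-1,1]$ and scaled by $\varepsilon/(2\sqrt d)$. Thus $\|\xi\|\le\varepsilon/2$. Let $\psi$ be the density of $\xi$.

Let $\varphi$ be a fixed smooth radial density on $\mathbb R^2$ that is nonincreasing in $\|y\|$, constant for $\|y\|\le1/2$, and zero for $\|y\|\ge1$. Then
$$-\nabla\varphi(y)=c_0\,y\,\nu(y)$$
for an absolute constant $c_0>0$ and a probability density $\nu$ supported in $\{1/2\le\|y\|\le1\}$.

For a field $v$ on $\mathbb R^d\times\mathbb R^2$, let $v''$ denote its last two components. Define
$$F_v(x)=\mathbb E_{y\sim\nu}\langle y,v''(x,y)\rangle,\qquad H_v(x)=\mathbb E_\xi F_v(x+\xi).$$

### 4.1 Isometries Turn Any Field into a Gradient

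**Lemma 2.** *Let $v$ be a continuous field on $\mathbb R^{d+2}$ with $\|v\|\le M$ on $B(R+4)$. Suppose that*
$$|\mathbb E_\pi\langle Ug,v(Ux+b)\rangle|\le M\alpha$$
*for every isometric embedding $x\mapsto Ux+b$ of $\mathbb R^d$ in $\mathbb R^{d+2}$ with $\|b\|\le4$. Then*
$$|\mathbb E_\pi\langle g,\nabla H_v(x)\rangle|\le MN^{O(1)}\alpha^{1/5}.$$

*Proof.* Let $\bar v(x,y)=\mathbb E\,v(x+\xi,y+\zeta)$, where $\zeta\sim\varphi$ is independent of $\xi$. The shift has norm less than 2. Differentiating the densities shows that all partial derivatives of $\bar v$ of order at most 5 are bounded by $MN^{O(1)}$ on $B(R+2)$. It also gives
$$\operatorname{div}_y\bar v''(x,0)=c_0H_v(x).\tag{1}$$
For a field $f$ on $\mathbb R^{d+2}$, write $[f]=\mathbb E_\pi\langle(g,0),f(x,0)\rangle$.

*Step 1: infinitesimal isometries keep the gain small.* An isometry $\iota(z)=Uz+b$ of $\mathbb R^{d+2}$ acts on fields by $\iota^*f(z)=U^\top f(Uz+b)$. Coordinate translations have generators $\partial_p$. Rotation in the coordinate plane $(q,r)$ has generator
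$$L_{qr}f=(z_q\partial_r-z_r\partial_q)f-(f_qe_r-f_re_q).$$
Let $D_1,\dots,D_k$, with $k\le4$, be generators of either kind. Let $\iota_j^t$ be the corresponding one-parameter groups, and set
$$\Psi(t_1,\dots,t_k)=\big[(\iota_1^{t_1})^*\cdots(\iota_k^{t_k})^*\bar v\big].$$
On $[0,1/2]^k$, the composite isometry has a translation part of norm at most 2. Since $\bar v$ is an average of translates of $v$, the hypothesis gives $|\Psi|\le M\alpha$ there. By the chain rule, the derivatives of $\Psi$ of order at most 5 are bounded by $MN^{O(1)}$.

The mixed difference of $\Psi$ over the cube $[0,t]^k$ equals the integral of $\partial_1\cdots\partial_k\Psi$ over that cube. Taking $t=\alpha^{1/5}/2$, we obtain
$$\big|[D_1\cdots D_k\bar v]\big|=|\partial_1\cdots\partial_k\Psi(0)|\le \frac{2^kM\alpha}{t^k}+tMN^{O(1)}\le MN^{O(1)}\alpha^{1/5}.\tag{2}$$

*Step 2: the curl is generated by isometries.* For distinct $p,q,r$, let $\operatorname{curl}_{pqr}f$ be the usual curl in those three coordinates, with all other components zero. Then
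$$\operatorname{curl}_{pqr}=-(\partial_pL_{qr}+\partial_qL_{rp}+\partial_rL_{pq}).\tag{3}$$
Indeed, the cyclic sum of $\partial_p(z_q\partial_r-z_r\partial_q)$ cancels term by term. The cyclic sum of $\partial_p(f_qe_r-f_re_q)$ is the curl.

*Step 3: two curls produce a gradient.* For $j\le d$, write $\operatorname{curl}_j=\operatorname{curl}_{j,d+1,d+2}$. Among the first $d$ components of $\operatorname{curl}_j^2\bar v$, only the $j$-th can be nonzero. It equals $\partial_j\operatorname{div}_y\bar v''-\Delta_y\bar v_j$. Summing over $j$ and using (1),
$$c_0\,\mathbb E_\pi\langle g,\nabla H_v(x)\rangle=\sum_{j=1}^d[\operatorname{curl}_j^2\bar v]+[\Delta_y\bar v].$$
By (3), the right side is a sum of $9d+2$ terms of the form bounded in (2). ∎

### 4.2 Proof of Theorem 2

Let $V$ be Euclidean and meaningful. Suppose that $\mathrm{Gap}_V(\pi)\le\alpha$, but $\mathbb E_\pi\langle g,\nabla h(x)\rangle>\varepsilon$ for some $\nabla h\in V^{\rm prox}$. It suffices to prove $\alpha\ge N^{-O(1)}$.

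**Two distributions.** Define $\rho(z)=-\mathbb E_\pi\langle g,\nabla\psi(z-x)\rangle$. For every continuous function $f$,
$$\int f\rho=\mathbb E_\pi\big\langle g,\nabla_x\mathbb E_\xi f(x+\xi)\big\rangle.\tag{4}$$
In particular, $\int\rho=0$. Also $\int h\rho\ge\varepsilon/2$, since $\nabla h$ is 1-Lipschitz.

Splitting $\rho$ into positive and negative parts gives $\rho=W(P-Q)$, where $P$ and $Q$ are probability densities on $B(R+1)$. We have $W\le\int\|\nabla\psi\|\le N^{O(1)}$.

Put $\beta=\mathbb E_Ph-\mathbb E_Qh$. Then $W\beta\ge\varepsilon/2$ and $\beta\le2(R+1)$. Hence both $\beta$ and $W$ are at least $N^{-O(1)}$. By (4), every field satisfying the hypotheses of Lemma 2 obeys
$$|\mathbb E_PF_v-\mathbb E_QF_v|\le MN^{O(1)}\alpha^{1/5}.\tag{5}$$

**Repetition.** Set
$$k=\lceil32(R+1)^2\beta^{-2}\ln(2/\alpha)\rceil,\qquad D=kd+2,\qquad R'=\sqrt k\,(R+1)+3 .$$
For $X=(x_1,\dots,x_k)\in\mathbb R^{kd}$, let
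$$S(X)=\frac1\beta\Big(\frac1k\sum_{j=1}^kh(x_j)-\frac{\mathbb E_Ph+\mathbb E_Qh}2\Big).$$
By Hoeffding's inequality, $S\ge1/4$ with probability at least $1-\alpha$ under $P^{\otimes k}$. Likewise $S\le-1/4$ with probability at least $1-\alpha$ under $Q^{\otimes k}$. Let $P'$ and $Q'$ be the two product distributions conditioned on these events.

Take any $v\in V_D$ and put $M=\kappa(D,R')$. Define $F_v(X)$ as before, using the last two coordinates.

Fix all blocks of $X$ except $x_j$ at points of $B(R+1)$, and keep only the components of $v$ along $(x_j,y)$. This gives a field on $\mathbb R^{d+2}$ whose function $F$ is $x_j\mapsto F_v(X)$. The slice is an isometric embedding of $\mathbb R^{d+2}$ in $\mathbb R^D$, and it maps $B(R+4)$ into $B(R')$. By (E1), the sliced field is bounded by $M$ on $B(R+4)$. Applying (E2) and (E3) to the composite embeddings $\mathbb R^d\to\mathbb R^{d+2}\to\mathbb R^D$ gives the other hypothesis of Lemma 2.

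We may therefore replace $P$ by $Q$ one block at a time, using (5) at each step. Each of the two conditionings changes the expectation of $F_v$ by at most $2M\alpha$. Thus
$$|\mathbb E_{P'}F_v-\mathbb E_{Q'}F_v|\le(kN)^{O(1)}\alpha^{1/5}\qquad\text{for all }v\in V_D.\tag{6}$$

**The one-player game.** Fix a smooth function $\chi:\mathbb R\to[-1,1]$ with $\chi(s)=\operatorname{sign}(s)$ for $|s|\ge1/8$. Define
$$u(X,y)=\frac{1}{2\Lambda}\,\chi(S(X))\,\|y\|^2,$$
multiplied by a smooth radial cutoff that is 1 on $B(R'-1)$ and 0 outside $B(R'-1/2)$. For a suitable $1\le\Lambda\le(kN)^{O(1)}$, this is a one-player game of radius $R'$.

Let $\sigma$ draw $X\sim\frac12(P'+Q')$ and, independently, $y\sim\nu$. On the support of $\sigma$, the cutoff and $\chi(S(X))$ are locally constant. So $\nabla u=(0,y/\Lambda)$ over $P'$, and $\nabla u=(0,-y/\Lambda)$ over $Q'$.

Every point in the support therefore has $\|\nabla u\|\ge1/(2\Lambda)$. Since $V$ is meaningful, the gap of $\sigma$ must be at least $(kN)^{-O(1)}$. On the other hand, (6) gives
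$$\mathbb E_\sigma\langle\nabla u,v\rangle=\frac{\mathbb E_{P'}F_v-\mathbb E_{Q'}F_v}{2\Lambda}\le(kN)^{O(1)}\alpha^{1/5}\qquad\text{for all }v\in V_D.$$
As $k\le N^{O(1)}\ln(2/\alpha)$, we conclude that $\alpha^{1/5}\ge(N\ln(2/\alpha))^{-O(1)}$. Every fixed power of $\ln(2/\alpha)$ is $O(\alpha^{-1/10})$. Hence $\alpha\ge N^{-O(1)}$. ∎

## 5 Hardness Beyond Proximal Deviations

For even $d$, let $J$ be the linear map that rotates each of $d/2$ coordinate planes by a right angle.

**Theorem 3 (Proximal deviations plus one rotation).** *There is a constant $c>0$ such that the following holds for infinitely many even $d$. Suppose a randomized algorithm is given a two-player concave game of radius 1. Suppose that, with probability at least $1/2$, it outputs a distribution at which both players have gap at most $cd^{-5/4}$ against $V_d^{\rm prox}\cup\{J\}$. Then it makes $2^{\Omega(d^{1/8})}$ queries in the worst case.*

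**High-level ideas.** We hide an exponentially long sequence $z_0,z_1,\dots$ with $\langle z_t,Jz_s\rangle\approx\operatorname{sign}(t-s)$. Projection onto its convex hull is a proximal deviation, and it forces both players to stay near the hull.

One player imitates the other. The other is also pulled toward a point of the sequence that comes later than most of those in the imitator's strategy. The rotation $J$ is then profitable unless play reaches the end of the sequence. Each query, however, reveals at most one new point.

### 5.1 Hard Games

Let $K$ be a sufficiently large integer, and set
$$Z=\sqrt{K+1},\quad\tau=\frac1{16K},\quad\theta=\frac{\tau^2}{4Z^2},\quad\eta=\frac{\theta\tau}{6Z},\quad m=\Big\lceil\frac{20K}{\theta^2}\Big\rceil,\quad d=2(K+1)m .$$
Thus $d=\Theta(K^8)$ and $\eta=\Theta(K^{-9/2})$.

**The hidden sequence.** A *node* is a binary string $\omega$ of length at most $K$. *Leaves* are the strings of length $K$, which we identify with the integers $0,\dots,T$, where $T=2^K-1$. Let $\operatorname{first}(\omega)$ be the smallest leaf extending $\omega$.

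Each node receives an independent uniform label $r_\omega\in\{\pm m^{-1/2}\}^m$. Call the labels *good* if $|\langle r_\omega,r_{\omega'}\rangle|\le\theta$ for all distinct nodes. By Hoeffding's inequality, this fails with probability at most $2^{2K+3}e^{-m\theta^2/2}\le2^{-K}$.

Write a vector of $\mathbb R^d$ as blocks $(p^k,q^k)\in\mathbb R^m\times\mathbb R^m$ for $k=0,\dots,K$. The map $J$ acts on each block by $(p,q)\mapsto(-q,p)$.

For a leaf $t=t_1\cdots t_K$, put $t_{K+1}=0$, and let $t|k$ be its prefix of length $k$. Block $k$ of $z_t$ is $(r_{t|k},0)$ if $t_{k+1}=0$, and $(0,r_{t|k})$ otherwise. Then $\|z_t\|=Z$, and
$$\langle z_t,Jz_s\rangle=\sum_{k=0}^K(t_{k+1}-s_{k+1})\langle r_{t|k},r_{s|k}\rangle .$$
Terms before the first disagreement of $t$ and $s$ vanish. The first disagreement contributes $\operatorname{sign}(t-s)$. Later terms involve distinct nodes. So, for good labels,
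$$|\langle z_t,Jz_s\rangle-\operatorname{sign}(t-s)|\le K\theta.\tag{7}$$
Let $\mathcal C=\operatorname{conv}\{z_0,\dots,z_T\}$ and $w(y)=y-\Pi_{\mathcal C}(y)$.

**The successor map.** Let $e_\omega$ equal $(r_\omega,r_\omega)$ in block $|\omega|$ and zero elsewhere. The *score* of $\omega$ at $y$ is
$$S_\omega(y)=\langle e_\omega,\Pi_{B(Z)}(y)\rangle .$$
It is $\sqrt2$-Lipschitz in $y$. Define
$$\ell(y,\lambda)=\max\big(\{0\}\cup\{\operatorname{first}(\omega):S_\omega(y)\ge\lambda\}\big),\qquad a(y)=\mathbb E_{\lambda\sim\mathrm{Unif}[\tau,2\tau]}\;z_{\min\{\ell(y,\lambda)+1,\,T\}} .$$
Note that $a(y)\in\mathcal C$. Call $y$ *terminal* if the last leaf has score $S_T(y)\ge\tau$.

**Lemma 3.** *For good labels, $a$ is $(1/\eta)$-Lipschitz. Moreover, for all $y\in\mathbb R^d$,*
$$\langle a(y),Jy\rangle\ge\tfrac12-4K\|w(y)\|-2K\cdot\mathbf 1[y\text{ is terminal}].\tag{8}$$

*Proof.* Suppose $j$ nodes have score at least $\tau$ at $y$. Summing their vectors $e_\omega$ and applying Cauchy–Schwarz gives $(j\tau)^2\le Z^2(2j+2\theta j^2)$. Hence $j\le1/\theta$.

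For $\lambda\ge\tau$, the values $\ell(y,\lambda)$ and $\ell(y',\lambda)$ can differ only if $\lambda$ lies between $S_\omega(y)$ and $S_\omega(y')$ for one of at most $2/\theta$ nodes. This has probability at most $2\sqrt2\|y-y'\|/(\theta\tau)$. Since $\mathcal C$ has diameter at most $2Z$, the Lipschitz bound follows.

If $y$ is terminal, then (8) follows from $\langle a(y),Jy\rangle\ge-Z(Z+\|w(y)\|)$.

Now suppose $y$ is not terminal. Fix $\lambda\in[\tau,2\tau]$ and write $\ell=\ell(y,\lambda)$. The last leaf is the only node with $\operatorname{first}(\omega)=T$, so $\ell<T$.

Write $y^*=\Pi_{\mathcal C}(y)=\sum_sc_sz_s$ as a convex combination. The inner product $\langle e_\omega,z_s\rangle$ equals 1 if $s$ extends $\omega$, and is at least $-\theta$ otherwise. Therefore
$$\sum_{s\text{ extends }\omega}c_s\le S_\omega(y^*)+\theta\le S_\omega(y)+\sqrt2\|w(y)\|+\theta .$$
The leaves greater than $\ell$ are covered by at most $K$ subtrees that branch to the right of the path to $\ell$. The root $\omega$ of each such subtree has $\operatorname{first}(\omega)>\ell$, so its score is below $2\tau$. Hence
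$$\sum_{s>\ell}c_s\le K\big(2\tau+\theta+\sqrt2\|w(y)\|\big).$$
By (7),
$$\langle z_{\ell+1},Jy\rangle\ge1-2\sum_{s>\ell}c_s-K\theta-Z\|w(y)\|\ge1-7K\tau-4K\|w(y)\|.$$
Since $7K\tau<1/2$, averaging over $\lambda$ proves (8). ∎

**The game.** For a scale $\gamma\in(0,1/Z]$, let $a_\gamma(y)=\gamma a(y/\gamma)$ and $w_\gamma(y)=y-\Pi_{\gamma\mathcal C}(y)$. In the game $\mathcal G_\gamma$, the players choose $x$ and $y$ and receive
$$u_1(x,y)=-\tfrac16\big(\|x-y\|^2+\eta\|x-a_\gamma(y)\|^2\big),\qquad u_2(x,y)=-\tfrac16\|x-y\|^2 .$$
Thus $3g_1=y-x+\eta(a_\gamma(y)-x)$ and $3g_2=x-y$. Each utility is concave in the player's own strategy. For good labels, Assumption 1 holds with $R=1$, by Lemma 3 and $\|a_\gamma\|\le1$.

Given a distribution $\sigma$ and a field $v$, let $\Gamma(v)$ be three times the sum of the two players' first-order gains from $v$. Explicitly,
$$\Gamma(v)=-\mathbb E\langle x-y,v(x)-v(y)\rangle+\eta\,\mathbb E\langle a_\gamma(y)-x,v(x)\rangle .$$

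**Lemma 4.** *For good labels, every $\sigma$ satisfies*
$$\mathbb E\big[\|w_\gamma(x)\|^2+\|w_\gamma(y)\|^2\big]\le3\,\Gamma(-w_\gamma)/\eta.\tag{9}$$
*If $\Gamma(-w_\gamma)$, $\Gamma(-\mathrm{id})$ and $\Gamma(J)$ are all at most $\eta^2\gamma^2$, then $y/\gamma$ is terminal with probability at least $1/(8K)$.*

*Proof.* The three values of $\Gamma$ and the left side of (9) all scale as $\gamma^2$. We may therefore divide $x$ and $y$ by $\gamma$ and compute with $\gamma=1$.

Standard properties of projection give $\langle x-y,w(x)-w(y)\rangle\ge\|w(x)-w(y)\|^2$. Since $a(y)\in\mathcal C$, they also give $\langle x-a(y),w(x)\rangle\ge\|w(x)\|^2$. So
$$\Gamma(-w)\ge\mathbb E\|w(x)-w(y)\|^2+\eta\,\mathbb E\|w(x)\|^2,$$
which implies (9). Under the hypothesis, $\mathbb E\|w(y)\|\le\sqrt{3\eta}$.

Next, $\langle x-a(y),x\rangle\ge-Z^2/4$. The bound on $\Gamma(-\mathrm{id})$ therefore gives
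$$\mathbb E\|x-y\|^2\le\eta^2+\eta Z^2/4\le\eta Z^2 .$$

Finally, $J$ is skew-symmetric, so $\Gamma(J)=\eta\,\mathbb E\langle a(y),Jx\rangle$. Hence $\mathbb E\langle a(y),Jy\rangle\le\eta+Z^2\sqrt\eta$. Taking expectations in (8),
$$2K\Pr[y\text{ is terminal}]\ge\tfrac12-4K\sqrt{3\eta}-\eta-Z^2\sqrt\eta\ge\tfrac14 .$$
The last step holds for large $K$, since $\eta=\Theta(K^{-9/2})$. ∎

### 5.2 Proof of Theorem 3

**Lemma 5.** *Fix $\gamma$. No algorithm making fewer than $T$ queries can, for every good labeling, output with probability at least $1/2$ a distribution that satisfies the three bounds of Lemma 4.*

*Proof.* Draw the labels at random, without conditioning on goodness. We may assume the algorithm always makes exactly $T-1$ queries.

Define $a^{(j)}$ like $a$, except that $\ell$ considers only nodes with $\operatorname{first}(\omega)<j$. Its values involve only $z_0,\dots,z_j$. So $a^{(j)}$ depends only on labels with $\operatorname{first}(\omega)\le j$.

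Simulate the algorithm, answering its $j$-th query with $a^{(j)}$ in place of $a$. Let $\gamma y_j$ be the second player's strategy in that query. Let $\gamma y_T$ be the second player's strategy in a sample from the output.

For each $j\le T$, the point $y_j$ is independent of every label with $\operatorname{first}(\omega)\ge j$. For such a node, the score is the inner product of $r_\omega$ with an independent vector of norm at most $\sqrt2Z$. Hoeffding's inequality gives
$$\Pr[S_\omega(y_j)\ge\tau]\le e^{-m\tau^2/(4Z^2)}=e^{-m\theta}\le e^{-20K}.$$
There are at most $2^{2K+1}$ pairs $(j,\omega)$. So, except with probability $2^{-K}$, none of these events occurs. In that case every simulated answer is correct, and $y_T$ is not terminal.

In the real run, the output therefore has expected terminal mass at most $2^{-K}$. By Markov's inequality, this mass reaches $1/(8K)$ with probability at most $8K2^{-K}$. By Lemma 4, an algorithm as in the statement would reach it with probability at least $(1-2^{-K})/2$. This is a contradiction for large $K$. ∎

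*Proof of Theorem 3.* Take $\gamma=1/Z$. The fields $w_\gamma$ and $\mathrm{id}$ are the 1-Lipschitz gradients of $\frac12\operatorname{dist}(\cdot,\gamma\mathcal C)^2$ and $\frac12\|\cdot\|^2$.

Suppose both players have gap at most $\varepsilon$ against $V^{\rm prox}_d\cup\{J\}$. By Fact 1, the three values of $\Gamma$ in Lemma 4 are $O(\varepsilon)$. Now $\eta^2\gamma^2=\Theta(K^{-10})=\Theta(d^{-5/4})$. So for $\varepsilon=cd^{-5/4}$ with $c$ small, Lemma 5 shows that $T=2^{\Omega(d^{1/8})}$ queries are needed. ∎

### 5.3 Proof of Theorem 1

A Euclidean family with a non-gradient field need not contain $J$. It can, however, imitate $J$ near the origin.

**Lemma 6.** *Let $V$ be Euclidean, and suppose some field in $V$ is not a gradient. Then there is a constant $C_1\ge1$ such that, for every even $d$ and every law $\pi$ of radius 1 in $\mathbb R^d$,*
$$\mathbb E_\pi\langle g,Jx\rangle\le d^{C_1}\big(\mathrm{Gap}_V(\pi)+\mathbb E_\pi\|g\|\|x\|^2\big).$$

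*Proof.* A continuous field with zero circulation around every triangle is a gradient. So some field in $V$ has nonzero circulation around a triangle. By subdividing, we may take this triangle to be an isometric image of a triangle $\triangle\subset B(1)\subset\mathbb R^2$.

Let $\pi_0$ be the law of a uniform point on the boundary of $\triangle$, paired with its unit tangent. By (E2) and (E3), $\mathrm{Gap}_V(\pi_0)$ is a positive constant.

Place $\triangle$ in the first two coordinates of $\mathbb R^d$. By (E3), some $v\in V_d$ has circulation at least $d^{-O(1)}$ around it. Let $\bar v$ be the convolution of $v$ with a smooth product density at a small scale $d^{-O(1)}$, supported in $B(1)$. By (E1), the scale can be chosen so that $\bar v$ keeps half of the circulation. The second derivatives of $\bar v$ on $B(2)$ are at most $d^{O(1)}$.

By Green's theorem, there is a point $p\in\triangle$ at which the Jacobian $A$ of $\bar v$ satisfies $|A_{21}-A_{12}|\ge d^{-O(1)}$.

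For every orthogonal matrix $U$, properties (E2) and (E3) give
$$|\mathbb E_\pi\langle Ug,\bar v(p+Ux)\rangle|\le\kappa(d,3)\,\mathrm{Gap}_V(\pi).$$
Expand $\bar v$ to first order at $p$. Averaging over $U$ and $-U$ removes the constant term and leaves
$$|\mathbb E_\pi\langle g,U^\top AUx\rangle|\le d^{O(1)}\big(\mathrm{Gap}_V(\pi)+\mathbb E_\pi\|g\|\|x\|^2\big).\tag{10}$$

Let $\mathcal A$ be the set of matrices that satisfy (10) in place of $A$, for all $U$. This set is convex, symmetric and closed under orthogonal conjugation.

Average $s_1s_2\,\mathrm{diag}(s)\,A\,\mathrm{diag}(s)$ over $s\in\{\pm1\}^d$. This shows that $\mathcal A$ contains $A_{12}E_{12}+A_{21}E_{21}$, where the $E_{ij}$ are the matrix units. Subtract its conjugate by the swap of the first two coordinates, and halve. We obtain
$$\tfrac12(A_{21}-A_{12})(E_{21}-E_{12})\in\mathcal A .$$
Since $J$ is a sum of $d/2$ conjugates of $E_{21}-E_{12}$, the lemma follows. ∎

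*Proof of Theorem 1.* Let $V$ be Euclidean and meaningful. By Theorem 2, it refines $V^{\rm prox}$.

**Part 1.** If every field in $V$ is a gradient, then (E1) and Fact 1 give $\mathrm{Gap}_V\le(2dR)^{O(1)}\mathrm{Gap}_{V^{\rm prox}}$. So the two families are equivalent. Lemma 1 gives the bound for gradient descent.

**Part 2.** Otherwise take $C_1$ from Lemma 6, and consider $\mathcal G_\gamma$ with good labels and
$$\gamma=\frac{\eta^2}{108\,Z^3d^{C_1}} .$$
Let $\varepsilon=d^{-O(1)}$ be chosen below. Since $V$ refines $V^{\rm prox}$, there is a constant $C$ such that every $d^{-C}$-$V$-equilibrium $\sigma$ has gap at most $\varepsilon$ for both families. As in the proof of Theorem 3, $\Gamma(-w_\gamma)$ and $\Gamma(-\mathrm{id})$ are $O(\varepsilon)$.

Put $s=\gamma Z+\|w_\gamma(x)\|+\|w_\gamma(y)\|$. The vectors $x$, $y$ and $a_\gamma(y)$ have norm at most $s$, and hence so do $g_1$ and $g_2$. Since $\|w_\gamma\|\le2$ on $B(1)$, inequality (9) gives
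$$\mathbb E s^3\le9(\gamma Z)^3+O(\varepsilon/\eta).$$
Applying Lemma 6 to both players,
$$\Gamma(J)\le6d^{C_1}\big(\varepsilon+\mathbb Es^3\big)\le\tfrac12\eta^2\gamma^2+O(d^{C_1}\varepsilon/\eta).$$
Both $\eta$ and $\gamma$ are inverse polynomial in $d$. So a sufficiently small $\varepsilon=d^{-O(1)}$ makes all three values of $\Gamma$ at most $\eta^2\gamma^2$. Lemma 5 gives the lower bound.

**The equivalence.** A meaningful and tractable Euclidean family cannot fall under Part 2, so it is equivalent to $V^{\rm prox}$. Conversely, a family equivalent to $V^{\rm prox}$ is meaningful and tractable by Lemma 1. ∎

## 6 Discussion and Future Directions

Among Euclidean families, meaningfulness forces stability against all smooth gradient fields, and tractability then excludes every other field. Neither requirement mentions gradient descent, yet together they select exactly the concept that it computes. Several cases lie outside the theorem.

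**One-sided deviations and constraints.** The proof of Theorem 2 uses reversibility, and we do not know whether that assumption is necessary. The question matters most at the boundary of a constrained strategy set, where feasible deviations are one-sided. We do not classify behavior at binding constraints.

**Other geometries.** Remark 1 shows that uniqueness fails without invariance. Does every regular, reversible, meaningful and tractable family consist of gradient fields for some position-dependent preconditioner?

**White-box complexity.** Our lower bounds are unconditional, but they concern queries. It would be interesting to prove the same dichotomy for games given by circuits, under a standard complexity assumption.

## A Related Work

**Proximal and gradient deviations.** Proximal regret is due to [CDL+24, CDL+25]. First-order equilibria defined by vector fields, and by gradient fields in particular, were developed by Ahunbay [Ahu24]. Soleymani, Farina and Jaillet [SFJ26] show that gradient descent controls smooth exact deviations, and that nonzero circulation causes it linear regret. Their characterizations describe specific algorithms, whereas Theorem 1 concerns all algorithms. Circulation alone is no obstacle to general algorithms, as Remark 1 shows. It becomes one when the family is also meaningful.

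**Hardness of correlated equilibria.** Anagnostides et al. [ADF+26a, ADF+26b] prove PPAD-hardness and a $2^{\Omega(d/\log d)}$ query lower bound for correlated equilibria of concave games. The accuracy in those results depends on a prescribed bound on the support. Their exponent is larger than ours. Theorem 3 instead applies to a weaker equilibrium concept and to outputs of arbitrary support.

**Axiomatizations.** Brandl [Bra26] characterizes correlated equilibrium through axioms such as consistency and consequentialism. Our characterization concerns continuous games and uses query complexity as one of its requirements.

**Sources of the tools.** Identity (3) is the classical expression of helicity through linear and angular momentum. Using repetition to increase statistical distance, while a hybrid argument preserves indistinguishability, comes from cryptography [Gol90]. The imitation game is from [MT10] and is also used in [ADF+26b]. Tree-structured hard instances appear in lower bounds for swap regret [DDFG24, PR24, ADF+26a], and (7) is a randomized form of the standard dyadic decomposition of the greater-than matrix. Revealing random directions one query at a time is a standard method for oracle lower bounds; see [CDHS20].
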